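\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\chan}{\mathsf{P}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Exact Risk and a Sharp Computational Threshold for\\
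Nonlinear Regression on One Dependent Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression with an arbitrary nonlinear link when the covariates form a
single trajectory of a stationary Gaussian process, and the length $n$ of the
trajectory is proportional to the dimension $d$. We determine the limiting mutual
information and the exact minimax estimation error. Both are given by a scalar
variational problem, which reduces to the fixed-point equation of optimally tuned
ridge regression when the link is linear. We then locate the computational
threshold for weak recovery, including its constant. There is an explicit number
$\Lambda$ such that a spectral method succeeds when $d/n<\Lambda$, while
polynomials of degree $n^{1/100}$ cannot detect the signal when $d/n>\Lambda$.
Neither result requires any smoothness of the link. In contrast to the linear
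model, dependence can help. A single positive autocorrelation makes $\Lambda$
positive for every informative link, and for phase retrieval with autoregressive
covariates the required ratio $n/d$ tends to zero as the correlation tends to one.
\end{abstract}

\section{Introduction}

Regression on independent Gaussian covariates is well understood in the
proportional regime, even when the label is an arbitrary noisy function of a
linear projection. The smallest achievable error is given by a scalar variational
formula \citep{barbier2019}. The sample size at which spectral methods begin to
work is known to the exact constant \citep{luli2020,mondelli2019}. The links for
which efficient algorithms appear to need a superlinear number of samples have
also been classified \citep{damian2024}.

In control and time-series analysis, however, the data come from one trajectory.
The non-asymptotic theory of this setting gives conditions under which dependence
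does not change the rate of convergence \citep{simchowitz2018,ziemann2022}. It
does not say what the dependence costs, or whether it costs anything.

\citet{atanasov2024} and \citet{moniri2024} recently answered this question for
ridge regression with covariates $X=AZB$, where $Z$ has independent entries and
$A$ and $B$ describe the temporal and spatial dependence. In a linear model the
error is a trace of a resolvent, so it can be computed from the spectra of $A$ and
$B$. A nonlinear link removes this reduction. One can still whiten the covariates,
but each label then depends on many whitened samples, and the likelihood no longer
splits into independent factors.

In this paper, we solve the nonlinear problem for stationary Gaussian covariates.
Theorem~\ref{thm:risk} gives the exact asymptotic minimax error for every link
that carries finite information. Theorem~\ref{thm:threshold} gives the exact
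threshold for efficient weak recovery for every link, through an algorithm and a
matching low-degree lower bound. We then use the formulas to study the effect of
dependence. In the linear model it can only increase the error. In nonlinear
models it can lower the sample complexity by an unbounded factor, or even by a
power of the dimension.

\section{Preliminaries}

We observe covariates $x_1,\dots,x_n\in\R^d$, stacked as the rows of $X$, and real
labels $y=(y_1,\dots,y_n)$. Given $X$ and an unknown vector $\beta_\star$, the
labels are independent and
\begin{equation}\label{eq:model}
  y_t\sim\chan(\,\cdot\mid s_t),\qquad s_t:=x_t\cdot\beta_\star .
\end{equation}
The \emph{channel} $\chan$ is any fixed Markov kernel. Linear and logistic
regression, quantized measurements and phase retrieval are examples.

\begin{condition}[Stationary Covariates]\label{cond:cov}
$X=AZB$, where $Z\in\R^{n\times d}$ has i.i.d.\ $\normal(0,1)$ entries, $B$ is
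invertible, and $A=K^{1/2}$ with $K=K_n=(\rho_{a-b})_{a,b\le n}$. The fixed even
sequence $(\rho_h)_{h\in\mathbb Z}$ has $\rho_0=1$ and decays exponentially, and
its spectral density $f(\omega)=\sum_h\rho_he^{ih\omega}$ has minimum
$f_{\min}>0$.
\end{condition}

The law of $X$ depends on $A$ only through $AA^\top$, so the choice of square root
is immaterial. Every stationary ARMA filter without roots on the unit circle
satisfies the condition after normalization. The eigenvalues of $K$ lie between
$f_{\min}$ and $\max f$.

\begin{condition}[Proportional Regime]\label{cond:dim}
$n,d\to\infty$ with $d/n\to\gamma\in(0,\infty)$.
\end{condition}

\begin{condition}[Signal]\label{cond:signal}
The vector $\theta:=B\beta_\star$ is uniform on the unit sphere of $\R^d$ and
independent of $Z$.
\end{condition}

We take $A$, $B$ and $\chan$ to be known. The data are then equivalent to $(Z,y)$,
and
\[
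  s=Au,\qquad u:=Z\theta\sim\normal(0,I_n).
\]
The pair $(u,y)$ is independent of $\theta$, and its law involves neither $d$ nor
$B$. An even channel hides the sign of $\theta$, so we measure the error of
$\hat\theta=B\hat\beta$ by
\begin{equation}\label{eq:risk}
  R(\hat\theta):=\min_\pm\|\hat\theta\pm\theta\|^2,\qquad
  R_n^\star:=\inf_{\hat\theta}\E R(\hat\theta).
\end{equation}
Multiplying $Z$ on the right by a Haar orthogonal matrix turns any fixed unit
vector $\theta$ into a uniform one. Hence $R_n^\star$ is also the \emph{minimax}
risk, over randomized estimators, on the set $\{\|B\beta_\star\|=1\}$.

A unit vector $\hat\theta$ achieves \emph{weak recovery} if
$|\hat\theta\cdot\theta|\ge c$ with probability $1-o(1)$ for some $c>0$. Let $\PP$
be the law of $(Z,y)$, and let $\QQ$ be the law under which $Z$ and $y$ keep their
marginals but are independent. A test achieves \emph{strong detection} if it
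distinguishes $\PP$ from $\QQ$ with error probability $o(1)$. We put
\[
  \Adv_D:=\sup_F\ \E_\PP F\big/(\E_\QQ F^2)^{1/2},
\]
where $F$ ranges over polynomials of degree at most $D$ in $Z$ whose coefficients
are arbitrary square-integrable functions of $y$. If $\Adv_D=O(1)$, no such
polynomial has means under $\PP$ and $\QQ$ that differ by a growing number of
standard deviations. For $D\gg\log n$ this is the standard evidence of
computational hardness \citep{kunisky2019}. It is not a proof against all
polynomial-time algorithms.

Throughout, $C$ and $c$ are positive constants that do not depend on $n$, and
$h_k$ are the orthonormal Hermite polynomials. We call $\chan$ \emph{informative}
if $s_1$ and $y_1$ are not independent. In that case there are a function
$g:\R\to[-1,1]$ and an integer $k\ge1$ with
\begin{equation}\label{eq:G}
  G(x):=\E[g(y_1)\mid s_1=x]=\sum_{i\ge0}G_ih_i(x),\qquad G_k\neq0 .
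\end{equation}
The smallest possible $k$ is the \emph{generative exponent} of $\chan$. With
independent samples, low-degree polynomials need about $d^{k/2}$ samples when
$k>2$ \citep{damian2024}.

\subsection{Related Work}

Exact asymptotics under temporal dependence have mostly concerned linear models.
Besides the two papers above, \citet{tieplova2025} compute the mutual information
and \citet{lahiry2026} the ridge risk when groups of covariates follow different
autoregressions. \citet{mallory2025} prove universality for one convex estimator,
logistic regression, under dependence.

For nonlinear links, the theory for independent samples has been extended to
multi-index models \citep{krzakala2026} and to rotationally invariant designs
\citep{maillard2020,zhang2026}. The formulas for the latter involve only the
spectrum of the design. We show in Section~\ref{sec:effect} that the threshold
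they predict does not apply here. The idea that temporal correlation can remove
computational barriers goes back at least to \citet{bshouty2005}.
\citet{cornacchia2026} recently showed that gradient descent learns juntas from a
random walk on the hypercube with nearly linearly many samples. These works do not
give exact thresholds.

Closest to our results is the work of \citet{troiani2025} on many
\emph{independent} sequences of a \emph{fixed} length. They state a variational
formula for the Bayes error, with an outlined proof. They also compute the ratio
at which approximate message passing with a small amount of side information
leaves its uninformative fixed point. For fixed length, the quantities $\cI_n$ and
$\Lambda_n$ below are instances of their expressions. We treat one trajectory of
growing length and channels with no regularity. Our algorithm needs no side
information, and we prove a matching low-degree lower bound.

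\section{Main Results}

Both results are expressed through the $n$-dimensional pair $(u,y)$. Let
$w\sim\normal(0,I_n)$ be independent of it, and for $\tau\in[0,1]$ let
$u^\tau:=\sqrt{1-\tau}\,u+\sqrt\tau\,w$. We define
\begin{equation}\label{eq:defs}
  \cI_n(\tau):=\frac1n I(u;y\mid u^\tau),\qquad
  M_n:=\E[uu^\top\mid y],\qquad
  \Lambda_n:=\frac1n\,\E\|M_n-I_n\|_F^2 .
\end{equation}
Thus $\cI_n(\tau)$ is the information per label about the latent process, when
that process is already known up to a fraction $\tau$ of its variance. The number
$n\Lambda_n/4$ is the trace of the Fisher information that $y$ carries about the
covariance matrix of $u$.

\subsection{Precise Asymptotics}

\begin{theorem}[Mutual Information and Minimax Risk]\label{thm:risk}
Assume Conditions~\ref{cond:cov}--\ref{cond:signal} and $I(s_1;y_1)<\infty$. Then
$\cI_n$ converges uniformly on $[0,1]$ to a continuous, concave, nondecreasing
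function $\cI$, and
\begin{equation}\label{eq:formula}
  \lim_{d/n\to\gamma}\frac1nI(\theta;y\mid X)
  =\min_{0<\tau\le1}\Big\{\cI(\tau)+\frac\gamma2\big(\tau-1-\log\tau\big)\Big\}.
\end{equation}
The minimizer $\tau_\star$ is unique for all but countably many $\gamma$. Whenever
it is unique,
\[
  \lim_{d/n\to\gamma}R_n^\star=\tau_\star .
\]
\end{theorem}

The assumption on the channel holds, for example, for all labels with finitely
many values, and for every square-integrable link with additive Gaussian noise.

\paragraph{Proof Sketch.}
At a small cost in information, we quantize the labels and cut the trajectory into
independent blocks. We then add a Gaussian observation of $\theta$ of strength
$r$. Adding a block and increasing $r$ both change the mutual information by a
function of the current mean squared error. The result is a discrete
Hamilton--Jacobi equation, which we solve along its characteristics. This step
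combines ideas of \citet{reeves2019}, \citet{barbiermacris2019} and
\citet{mourrat2021}. To obtain the risk, we show that a weak side observation
reveals little more than the sign of $\theta$. The full proof is in
Appendix~\ref{app:risk}. \hfill$\blacksquare$

\subsection{The Computational Threshold}

We call the model \emph{centered} if $\E[u\mid y]=0$ for every $n$. This holds
whenever the channel is even, that is, $\chan(\cdot\mid x)=\chan(\cdot\mid-x)$.

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Assume Conditions~\ref{cond:cov}--\ref{cond:signal}, and let $\chan$ be any
channel. If the model is centered, then $\Lambda_n$ converges to a finite limit
$\Lambda$. Otherwise put $\Lambda:=\infty$.
\begin{enumerate}
\item[(a)] If $\gamma<\Lambda$, then weak recovery and strong detection are
achievable in polynomial time.
\item[(b)] If $\gamma>\Lambda$, then $\Adv_D=O(1)$ for $D\le n^{1/100}$.
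\item[(c)] Polynomial-time weak recovery at a ratio $\gamma$ implies
polynomial-time strong detection at every smaller ratio.
\end{enumerate}
\end{theorem}

By (c), an efficient recovery algorithm at some $\gamma>\Lambda$ would give an
efficient test inside the region where (b) rules out low-degree tests. In the
centered case, the algorithm in (a) computes the top eigenvector of
\begin{equation}\label{eq:spectral}
  \widehat M:=\tfrac1n\,Z^\top H(I+H)^{-1}Z,
\end{equation}
where $H=H(y)$ approximates a multiple of $M_n-I_n$. It is assembled from short
windows of labels, using a finite table that does not depend on $n$. This is a
matrix version of the preprocessing of \citet{mondelli2019}. The off-diagonal
entries of $H$, which pair different samples, can carry almost all of the signal.

\paragraph{Proof Sketch.}
Part (a) follows from an outlier analysis of $\widehat M$. For (b), Mehler's
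formula bounds $\Adv_D$ in terms of the overlap $u\cdot u'$ of two independent
samples from the posterior of $u$ given $y$. This overlap has variance
$n(1+\Lambda_n)$, and we need Gaussian tails with that exact variance. The
difficulty is that the posterior is a Gibbs measure with unbounded spins and
arbitrary single-site laws. We exchange the two samples on random clusters of
sites. The single-site laws are invariant under this operation, so it yields a
decay of correlations that is uniform over all channels. The full proof is in
Appendices~\ref{app:decay} and~\ref{app:threshold}. \hfill$\blacksquare$

\subsection{The Effect of Dependence}\label{sec:effect}

With independent samples, $\Lambda=0$ for every channel of generative exponent
$k>2$. One positive autocorrelation is enough to change this.

\begin{theorem}\label{thm:positive}
Assume Conditions~\ref{cond:cov}--\ref{cond:signal}. If $\chan$ is informative and
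$\rho_h>0$ for some $h\ge1$, then $\Lambda>0$. Hence $O(d)$ samples suffice for
weak recovery in polynomial time.
\end{theorem}

\paragraph{Proof.}
Suppose $\Lambda=0$. Inequality~\eqref{eq:super} in Appendix~\ref{app:threshold}
gives $\Lambda_{h+1}=0$. Every quadratic form in $(s_1,s_{h+1})$ is therefore
uncorrelated with $g(y_1)g(y_{h+1})$, where $g$ is as in \eqref{eq:G}. Let $Q$ be
the derivative of the log-density of $(s_1,s_{h+1})$ with respect to their
correlation. It is a quadratic form minus its mean, and yet
\[
  \E[g(y_1)g(y_{h+1})Q]
  =\frac{d}{d\rho}\sum_iG_i^2\rho^i\,\Big|_{\rho=\rho_h}
  \ge kG_k^2\rho_h^{k-1}>0 . \tag*{$\blacksquare$}
\]

The matrix $AZ$ is right-orthogonally invariant. For such designs,
\citet[Eq.~(11)]{maillard2020} derive the weak recovery threshold of vector
approximate message passing, which they conjecture to be optimal among efficient
algorithms. For an even channel with $k>2$ their critical ratio $n/d$ is infinite.
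Theorem~\ref{thm:positive} shows that right invariance alone is not enough for
that conjecture.

\section{Special Cases}

\paragraph{Case 1: Independent samples.}
If $K=I_n$, then $\cI=\cI_1$, and \eqref{eq:formula} is the formula that
\citet{barbier2019} obtain for a Gaussian prior. In the centered case $M_n$ is
diagonal and $\Lambda=\E(\E[s_1^2\mid y_1]-1)^2$. This is the spectral threshold
of \citet{mondelli2019}.

\paragraph{Case 2: Linear link.}
Let $y_t=s_t+\sigma\ep_t$ with standard Gaussian noise, and let $\mu_A$ be the
limiting spectral distribution of $K$. Then
$\cI(\tau)=\frac12\int\log(1+\tau x/\sigma^2)\,d\mu_A(x)$, and $\tau_\star$ is the
unique solution of
\begin{equation}\label{eq:linear}
  \int\frac{\tau x}{\sigma^2+\tau x}\,d\mu_A(x)=\gamma(1-\tau).
\end{equation}
With $\lambda=\sigma^2\gamma$ and $\tau=\lambda\bar m$, this is the fixed-point
equation of \citet[Section~4, Case~3]{moniri2024} at the optimal ridge parameter.
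The integrand is concave in $x$ and $\mu_A$ has mean one. By Jensen's inequality,
$\tau_\star$ is therefore smallest for independent samples.

\subsection{Examples}

Consider the first-order autoregression, for which $\rho_h=\rho^{|h|}$ with
$0<\rho<1$. The following is proved in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:ar}
\textup{(a)} Let $\chan$ be even with generative exponent $k\ge4$, and put
$\lambda_k^2:=\E\big(\E[h_k(s_1)\mid y_1]^2\big)$. Then
\[
  \Lambda=\big(2k^2\lambda_k^4+o(1)\big)\rho^{2k-2}\qquad\text{as }\rho\to0 .
\]
\textup{(b)} Let $y_t=|s_t|$. There is an absolute constant $c>0$ such that
$\Lambda\ge c/(1-\rho)-1$ for $\rho\ge1/2$.
\end{proposition}

\noindent\textbf{Example 1 (Hard links).}
By (a), the generative exponent moves from the dimension to the correlation. The
sample complexity $d^{k/2}$ of independent data becomes
$d/(2k^2\lambda_k^4\rho^{2k-2})$ to leading order in $\rho$. When
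$I(s_1;y_1)<\infty$ and $\rho$ is small, a hard phase remains. Indeed, an
orthogonal change of $u$ does not affect \eqref{eq:defs}, so we may take $u$ to be
the innovations of $s$. Since $u^{\tau}$ has independent coordinates, at
$\tau=1/2$ we have
\[
  \cI_n(1)-\cI_n(\tau)=\frac1nI(u^{\tau};y)\ge\frac1n\sum_tI(u^{\tau}_t;y_t)\ge c
\]
uniformly in $\rho\le1/2$. So $\tau_\star<1$ for all $\gamma$ below some
$\gamma_0>0$ that does not depend on $\rho$, whereas $\Lambda\to0$.

\medskip
\noindent\textbf{Example 2 (Phase retrieval).}
With independent samples $\Lambda=2$, and the threshold is $n=d/2$. By (b),
$O((1-\rho)d)$ dependent samples suffice as $\rho\to1$. The reason is that
neighboring measurements tend to share their unknown sign.

\section{Conclusions}

We determined the exact minimax error and the exact low-degree threshold for
regression with a general link on one stationary Gaussian trajectory. The formulas
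show that the loss of accuracy caused by dependence in linear regression does not
carry over to nonlinear links. Our proofs assume Gaussian covariates and a known
model. We have not proved the analogue of the universality theorem of
\citet{moniri2024}. We also have not determined the best error that efficient
algorithms can reach when $\gamma<\Lambda$.

\appendix

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

Write $\chi(\tau):=\frac12(\tau-1-\log\tau)$. We will use the following fact. If
$G$ is bounded and measurable, and $(x,x')$ is a standard Gaussian pair with
correlation $\varrho$, then
\begin{equation}\label{eq:ou}
  \E(G(x)-G(x'))^2=2\sum_iG_i^2(1-\varrho^i)\to0\qquad\text{as }\varrho\to1 .
\end{equation}

\subsection{Reduction to Independent Blocks}

\begin{lemma}\label{lem:reduce}
For each $\delta>0$ there are an integer $L$ and a channel $p$ from $\R^L$ to a
finite set, with $\inf p>0$, such that the following holds for large $n$. Let
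$u_{(1)},\dots,u_{(N)}$, $N=\lfloor n/L\rfloor$, be the consecutive blocks of $u$
of length $L$. From $u$ and independent randomness one can generate, jointly with
$y$, a vector $\tilde y$ with conditional law $\prod_ip(\cdot\mid u_{(i)})$ given
$u$, such that
\[
  I(u;y\mid\tilde y)\le\delta n,\qquad I(u;\tilde y\mid y)\le\delta n .
\]
\end{lemma}

\begin{proof}
Choose a finite quantization $y'_t$ of $y_t$ with
$I(s_1;y_1)-I(s_1;y_1')\le\delta/3$. Given $(u,y')$ the labels are independent,
and the law of $y_t$ depends only on $(s_t,y_t')$. Comparing with the product of
the laws of $y_t$ given $y_t'$, we get
\[
  I(u;y)-I(u;y')=I(u;y\mid y')\le\sum_tI(s_t;y_t\mid y_t')\le\delta n/3 .
\]
Let $\tilde K$ be the block-diagonal part of $K$ with blocks of length $L$. Put
$\tilde A=\tilde K^{1/2}$ and $\tilde s=\tilde Au$. Since
$K-\tilde K=A(A-\tilde A)+(A-\tilde A)\tilde A$,
\[
  \E\|s-\tilde s\|^2=\|A-\tilde A\|_F^2
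  \le\|K-\tilde K\|_F^2/(4f_{\min})\le Cn/L .
\]
Mix the quantized channel with the uniform distribution, with weight $\eta$ on the
latter. For $t\le NL$, draw $\tilde y_t$ from this channel at $\tilde s_t$,
maximally coupled with $y_t'$ given $u$, independently over $t$. Then $\tilde y$
has the required form. By \eqref{eq:ou}, the average of
$\PP(\tilde y_t\ne y_t')$ is arbitrarily small when $\eta$ is small and $L$ is
large. Fano's inequality then makes both $H(\tilde y\mid y')$ and
$H(y'\mid\tilde y)$ at most $\delta n/3$. Hence
$I(u;\tilde y\mid y)\le\delta n/3$, and
\[
  I(u;y\mid\tilde y)=I(u;\tilde y\mid y)+[I(u;y)-I(u;y')]+[I(u;y')-I(u;\tilde y)]
  \le\delta n. \qedhere
\]
\end{proof}

If $(V,W)$ is conditionally independent of $(y,\tilde y)$ given $u$, the chain
rule and the lemma give
\begin{equation}\label{eq:transfer}
  |I(V;y\mid W)-I(V;\tilde y\mid W)|\le\delta n .
\end{equation}

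Let $\Psi(\tau):=I(u;\tilde y\mid u^\tau)$ for a single block $u\in\R^L$. Let
$U_\varrho$ be the Ornstein--Uhlenbeck operator with correlation $\varrho$, and
put $p_a:=p(a\mid\cdot)$. Then
$\PP(\tilde y=a\mid u^\tau)=U_{\sqrt{1-\tau}}\,p_a(u^\tau)$. Since
$\varrho\mapsto U_\varrho p_a$ is continuous in $L^2$, the function $\Psi$ is
continuous. Next write $u=\xi+b_{1-\eta}$, where $\xi\sim\normal(0,\eta I_L)$ and
$b$ is an independent Brownian motion. By the chain rule,
\[
  \Psi(\tau+\eta)-\Psi(\tau)=I\big(\xi;\ \tilde y,\ b_{[0,1-\eta-\tau]}\big),
\]
which is nonnegative and nonincreasing in $\tau$. So $\Psi$ is nondecreasing and
concave.

By \eqref{eq:transfer}, $\limsup_n\|\cI_n-\Psi/L\|_\infty\le\delta$. As $\delta$
is arbitrary, $\cI_n$ converges uniformly, and its limit $\cI$ inherits these
properties of $\Psi$.

\subsection{A Gaussian Side Channel}

Let $\cD$ be any data. Let $\omega_r:=r\sqrt d\,\theta+b_r$, where $b$ is a
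Brownian motion in $\R^d$ independent of $(\theta,\cD)$. Write $\br{\cdot}_r$ for
the posterior average given $\cD$ and $\omega_{[0,r]}$, with $\theta,\theta'$
independent samples. This posterior depends on the path only through $\omega_r$.
Let $m_r$ and $\Gamma_r$ be its mean and covariance, and let
$\tau(r):=1-\E\|m_r\|^2$ be the mean squared error.

We use the standard filtering identities
\citep{liptser2001,guo2005,elalaoui2022}. The innovation
$W_r=\omega_r-\sqrt d\int_0^rm_x\,dx$ is a Brownian motion,
$dm_r=\sqrt d\,\Gamma_r\,dW_r$, and
\begin{align}
  \frac1dI(\theta;\omega_r\mid\cD)&=\frac12\int_0^r\tau(x)\,dx,\label{eq:immse}\\
  \frac1d\log\br{e^{\sqrt d\,\theta\cdot\omega_r-rd/2}}_0
  &=\frac12\int_0^r\|m_x\|^2dx+\frac1{\sqrt d}\int_0^rm_x\cdot dW_x .\label{eq:girsanov}
\end{align}
In particular $m_r$ is a martingale in the unit ball, and $\tau(r)$ is continuous
and nonincreasing. We also have
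\begin{equation}\label{eq:thermal}
  \int_0^\infty\E\|\Gamma_r\|_F^2\,dr\le\frac1d,\qquad
  \br{(\theta\cdot m_r-\|m_r\|^2)^2}_r\le
  \br{(\theta\cdot\theta'-\|m_r\|^2)^2}_r\le3\|\Gamma_r\|_F .
\end{equation}
The first bound is It\^o's isometry for $m_r$. The last holds because the variance
of $\theta\cdot\theta'$ equals $\|\Gamma_r\|_F^2+2m_r^\top\Gamma_rm_r$.

\subsection{Adding One Block}

Given $\theta$, the block model consists of i.i.d.\ pairs
$(Z_{(i)},\tilde y_{(i)})$, where $Z_{(i)}\in\R^{L\times d}$ and
$\tilde y_{(i)}\sim p(\cdot\mid Z_{(i)}\theta)$. Let $\cD$ consist of the first
$j$ pairs. Write $\tau_j(r)$ for the mean squared error and put
$\Phi_j(r):=I(\theta;\cD,\omega_r)/d$, so that $\Phi_j'=\tau_j/2$.

\begin{lemma}\label{lem:cavity}
Let $\ep_j(r):=d\,(\Phi_{j+1}(r)-\Phi_j(r))-\Psi(\tau_j(r))$. For every fixed $R$,
\[
  \max_{j<N}\int_0^R|\ep_j(r)|\,dr\to0 .
\]
\end{lemma}

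\begin{proof}
Let $(Z',\tilde y')$ be the new pair. Then
\[
  d\,(\Phi_{j+1}-\Phi_j)=H(\tilde y'\mid Z',\cD,\omega_r)-H(\tilde y'\mid Z'\theta),
\]
and the first entropy is that of the probabilities $\br{p_a(Z'\theta)}_r$. Put
$v=Z'm_r/\|m_r\|$, using any unit vector in place of $m_r/\|m_r\|$ if $m_r=0$. Let
$\kappa_a(\varrho)$ be the Gaussian inner product of $p_a$ and $U_\varrho p_a$. It
is continuous on $[-1,1]$, and integrating over $Z'$ gives
\[
  \E_{Z'}\big(\br{p_a(Z'\theta)}_r-U_{\|m_r\|}p_a(v)\big)^2
  =\br{\kappa_a(\theta\cdot\theta')}_r-2\br{\kappa_a(\theta\cdot m_r)}_r
   +\kappa_a(\|m_r\|^2).
\]
By \eqref{eq:thermal} and the uniform continuity of $\kappa_a$ and of the entropy,
the difference $d\,(\Phi_{j+1}-\Phi_j)-\E\Psi(1-\|m_r\|^2)$ tends to zero in
$L^1[0,R]$, uniformly in $j$. It remains to show that $\|m_r\|^2$ concentrates.

With $d\vartheta$ the uniform measure on the sphere, define
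\[
  F_r:=\frac1d\log\int e^{\sqrt d\,\vartheta\cdot\omega_r-rd/2}
       \prod_{i\le j}p(\tilde y_{(i)}\mid Z_{(i)}\vartheta)\,d\vartheta .
\]
By rotation invariance, the law of $F_r$ given $\theta$ does not depend on
$\theta$. Changing one pair changes $F_r$ by at most $C/d$, and $F_r$ is
$d^{-1/2}$-Lipschitz in $b_r$. The Efron--Stein and Gaussian Poincar\'e
inequalities give $\Var F_r\le C/d$ for $r\le R+1$.

Now $F_r-F_0$ is the left side of \eqref{eq:girsanov}. For $x\in[r,r+\eta]$, the
martingale property gives
$\E\big|\|m_x\|^2-\|m_r\|^2\big|\le2(\tau_j(r)-\tau_j(r+\eta))^{1/2}$. Comparing
$\|m_r\|^2$ with $2(F_{r+\eta}-F_r)/\eta$, we find for $\eta\le1$ that
\[
  \E\big|\|m_r\|^2-\E\|m_r\|^2\big|
  \le\frac{C}{\eta\sqrt d}+4\big(\tau_j(r)-\tau_j(r+\eta)\big)^{1/2}.
\]
Since $\int_0^R(\tau_j(r)-\tau_j(r+\eta))\,dr\le\eta$, the choice $\eta=d^{-1/3}$
finishes the proof.
\end{proof}

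\subsection{The Mutual Information}

Let $\alpha:=\lim N/d=1/(\gamma L)$. We claim that for every $r\ge0$,
\begin{equation}\label{eq:block}
  \Phi_N(r)\to V(r):=\min_{0<\tau\le1}\{\alpha\Psi(\tau)+r\tau/2+\chi(\tau)\}.
\end{equation}
With no blocks, $m_r$ is parallel to $\omega_r$ by symmetry, and
$\theta\cdot\omega_r/\|\omega_r\|\to\sqrt{r/(1+r)}$ in probability. So
$\tau_0(r)\to1/(1+r)$, and locally uniformly
\[
  \Phi_0(r)\to\tfrac12\log(1+r)=\min_{0<\tau\le1}\{r\tau/2+\chi(\tau)\}.
\]
For $b\ge0$ define the convex function
$\Psi^*(b):=\max_{\tau\in[0,1]}\{\Psi(\tau)-b\tau/2\}$. Since $\Psi$ is
continuous, concave and nondecreasing,
$\Psi(\tau)=\inf_{b\ge0}\{\Psi^*(b)+b\tau/2\}$. Exchanging the two infima,
\begin{equation}\label{eq:dual}
  V(r)=\inf_{b\ge0}\big\{\alpha\Psi^*(b)+\tfrac12\log(1+r+\alpha b)\big\}.
\end{equation}
Fix $\eta>0$ and $x\in[r,r+\eta]$. Consider a path with $r_N=x$ and
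$r_j=r_{j+1}+b_j/d$, where the $b_j$ are nonnegative and bounded. Its increments
$\Delta_j:=d\,(\Phi_{j+1}(r_{j+1})-\Phi_j(r_j))$ satisfy
\begin{equation}\label{eq:step}
  \Delta_j=\Psi(\tau_j(r_{j+1}))+\ep_j(r_{j+1})-\frac d2\int_{r_{j+1}}^{r_j}\tau_j .
\end{equation}

\paragraph{Upper bound.}
Take $b_j=b$ constant. Since $\tau_j$ is nonincreasing,
\[
  \Delta_j\le\Psi^*(b)+|\ep_j(r_{j+1})|
  +\tfrac b2\big(\tau_j(r_{j+1})-\tau_j(r_{j+1}+b/d)\big).
\]
Averaged over $x$, the second term is $o(1)$ by Lemma~\ref{lem:cavity}, and the
third is at most $b^2/(2\eta d)$. Summing over $j$ gives
$\limsup\Phi_N(r)\le\alpha\Psi^*(b)+\frac12\log(1+r+\eta+\alpha b)$. Let
$\eta\to0$ and use \eqref{eq:dual}.

\paragraph{Lower bound.}
Let $\tilde\Psi$ be a Bernstein polynomial of $\Psi$ within uniform distance
$\eta$. It is concave and nondecreasing. Take
$b_j=2\tilde\Psi'(\tau_j(r_{j+1}))$. Then $\tau_j(r_{j+1})$ maximizes
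$\tilde\Psi(\tau)-b_j\tau/2$, so \eqref{eq:step} gives
\[
  \Delta_j\ge\Psi^*(b_j)-2\eta-|\ep_j(r_{j+1})| .
\]
Each $b_j$ is a nondecreasing function of $r_{j+1}$. The maps $x\mapsto r_j$ are
therefore increasing and do not shrink distances. Hence
\[
  \int_r^{r+\eta}|\ep_j(r_{j+1})|\,dx\le\int_0^R|\ep_j|=o(1)
\]
for a suitable fixed $R$. Let $\bar b$ be the average of the $b_j$. By convexity
of $\Psi^*$,
\[
  \Phi_N(x)\ge\Phi_0\big(x+\tfrac Nd\bar b\big)+\tfrac Nd\big(\Psi^*(\bar b)-2\eta\big)
  -\frac1d\sum_j|\ep_j(r_{j+1})| .
\]
Average over $x$, and use \eqref{eq:dual} and $\Phi_N(r)\ge\Phi_N(x)-\eta/2$. This
gives $\liminf\Phi_N(r)\ge V(r)-(2\alpha+\frac12)\eta$, which proves
\eqref{eq:block}.

\paragraph{Return to the trajectory.}
Apply \eqref{eq:transfer} to $\theta$ and $(Z,\omega_r)$, and let $\delta\to0$.
For the original model we obtain
\begin{equation}\label{eq:V}
  \frac1dI(\theta;Z,y,\omega_r)\to
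  V_\gamma(r):=\min_{0<\tau\le1}\{\cI(\tau)/\gamma+r\tau/2+\chi(\tau)\}.
\end{equation}
At $r=0$ this is \eqref{eq:formula}. The right side of \eqref{eq:formula} is
concave in $\gamma$, and $\chi(\tau)$ is a supergradient of it for every minimizer
$\tau$. As $\chi$ is strictly decreasing on $(0,1]$, the minimizer is unique
wherever this concave function is differentiable.

\subsection{The Risk}

Assume that $\tau_\star$ is unique, and let $\tau(\gamma,r)$ denote any minimizer
in \eqref{eq:V}. By compactness, $\tau(\gamma',r)\to\tau_\star$ as
$(\gamma',r)\to(\gamma,0)$. For $\cD=(Z,y)$, \eqref{eq:immse} and \eqref{eq:V}
give
\begin{equation}\label{eq:sandwich}
  \frac1{r_0}\int_0^{r_0}\tau(r)\,dr\to
  \frac{2(V_\gamma(r_0)-V_\gamma(0))}{r_0}\in[\tau(\gamma,r_0),\tau(\gamma,0)] .
\end{equation}

\paragraph{Lower bound.}
We may assume $\|\hat\theta\|\le1$. We have
$R(\hat\theta)=1+\|\hat\theta\|^2-2|\hat\theta\cdot\theta|$ and
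$\br{|\hat\theta\cdot\theta|}_r\le\|\hat\theta\|\,\|m_r\|+\|\Gamma_r\|_F^{1/2}$.
Therefore $\E R(\hat\theta)\ge\tau(r)-2\E\|\Gamma_r\|_F^{1/2}$. Average over
$r\in[0,r_0]$, use \eqref{eq:thermal} and \eqref{eq:sandwich}, and let $r_0\to0$.
This gives $\liminf R_n^\star\ge\tau_\star$.

\paragraph{Upper bound.}
If $\chan$ is not informative, then $\tau_\star=1$ and $\hat\theta=0$ suffices.
Otherwise take $g$, $G$ and $k$ from \eqref{eq:G}. Fix $\eta\in(0,1)$, an integer
$\ell$, and $r_0>0$. Put $t_j=\lfloor(1-\eta)n\rfloor+j\ell$ for
$0\le j\le N':=\lfloor\eta n/\ell\rfloor$, and let
\[
  \cD_j:=(Z,\ y_1,\dots,y_{t_0},\ y_{t_1},\dots,y_{t_j}).
\]
By the chain rule,
\[
  \sum_{j<N'}I(\omega_{[0,r_0]};y_{t_{j+1}}\mid\cD_j)
  \le I(\omega_{[0,r_0]};\theta)\le r_0d/2 .
\]
Choose $j$ whose term is at most $r_0d/(2N')$, and take $\cD=\cD_j$ from now on.
Let $x$ be row $t_{j+1}$ of $AZ$. Pinsker's inequality, applied to
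$g(y_{t_{j+1}})$, gives for all $r\le r_0$
\begin{equation}\label{eq:pinsker}
  \E\big(\br{G(x\cdot\theta)}_r-\br{G(x\cdot\theta)}_0\big)^2\le r_0d/N' .
\end{equation}

Let $z\sim\normal(0,I_d)$ be the normalized residual of $x$ after regression on
the first $t_0+j\ell$ rows of $AZ$. The correlation of $z\cdot\theta$ and
$x\cdot\theta$ tends to one as $\ell\to\infty$, uniformly in $n$ and $j$. Both $x$
and $z$ are functions of $\cD_j$. By \eqref{eq:ou} and Jensen's inequality, we may
therefore replace $x$ by $z$ in \eqref{eq:pinsker}, at a cost $o_\ell(1)$ that
vanishes as $\ell\to\infty$. The posteriors depend on $Z$ only through the first
$t_j$ rows of $AZ$, so they are independent of $z$. Integrating over $z$ and
keeping the $k$th Hermite component,
\[
  G_k^2\,\E\big\|\br{\theta^{\otimes k}}_r-\br{\theta^{\otimes k}}_0\big\|^2
  \le r_0d/N'+o_\ell(1).
\]
Moreover,
\[
  \|\br{\theta^{\otimes k}}_r-m_r^{\otimes k}\|^2
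  =\br{(\theta\cdot\theta')^k}_r-2\br{(\theta\cdot m_r)^k}_r+\|m_r\|^{2k}.
\]
By \eqref{eq:thermal}, the expectation of this quantity, averaged over
$r\in[0,r_0]$, tends to zero.

Let $\hat\theta$ minimize $\|a^{\otimes k}-\br{\theta^{\otimes k}}_0\|$ over the
unit ball. It is a function of $(Z,y)$, and
\[
  \|\hat\theta^{\otimes k}-m_r^{\otimes k}\|
  \le2\|m_r^{\otimes k}-\br{\theta^{\otimes k}}_0\| .
\]
For $a,b$ in the unit ball, $\|a^{\otimes k}-b^{\otimes k}\|\to0$ forces
$\min_\pm\|a\pm b\|\to0$. This is uniform in $d$, since $a$ and $b$ lie in a
plane. Hence the average over $r$ of $\E\min_\pm\|\hat\theta\pm m_r\|$ vanishes
when $n\to\infty$, then $r_0\to0$, then $\ell\to\infty$.

Finally, $\E\|m_r-\theta\|^2$ is at most its value for the data $\cD_0$, which
form the original model at ratio $\gamma/(1-\eta)$. By \eqref{eq:sandwich},
$\limsup R_n^\star\le\tau(\gamma/(1-\eta),0)$. Letting $\eta\to0$ completes the
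proof. \hfill$\blacksquare$

\section{Decay of Posterior Correlations}\label{app:decay}

Let $J:=K^{-1}$. Conjugating $K$ by $\operatorname{diag}(e^{\eta a})_{a\le n}$
changes it by $O(|\eta|)$ in operator norm. For small $|\eta|$ the conjugate
therefore has a bounded inverse. It follows that $|J_{ab}|\le Ce^{-c|a-b|}$,
uniformly in $n$.

The next lemma uses the bond variables of \citet{edwards1988}, together with the
exchange of two samples on a cluster \citep{houdayer2001,sheffield2005}. What
makes it uniform in the channel is that a posterior sample is marginally Gaussian.

\begin{lemma}\label{lem:screen}
Let $I\subset[n]$ be an interval, and let $N=\{t\in[n]:\dist(t,I)\le\ell\}$. For
every channel,
\[
  \E\big\|\Law(s_I\mid y,s_{N^c})-\Law(s_I\mid y_N)\big\|_{\rm TV}
  \le\ep_\ell:=Ce^{-c\sqrt\ell},
\]
where $C$ and $c$ depend only on $(\rho_h)$. If $\rho_h=\rho^{|h|}$ with
$0<\rho\le1/2$, one can take $\ep_\ell=2(C\rho)^\ell$ with $C$ absolute.
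\end{lemma}

\begin{proof}
We have $\Law(s_I\mid y,s_{N^c})=\Law(s_I\mid y_N,s_{N^c})$. Let $s'$ be a
conditionally independent copy of $s$ given $y_N$. The quantity to bound is then
the total variation distance between the laws of $(y_N,s_I,s_{N^c})$ and
$(y_N,s'_I,s_{N^c})$.

\emph{Exchanging clusters.}
The posterior of $s$ given $y_N$ is proportional to
$e^{-s^\top(J-I_n)s/2}\prod_t\pi_t(ds_t)$. Here $\pi_t=\Law(s_t\mid y_t)$ for
$t\in N$, and $\pi_t=\normal(0,1)$ otherwise. Put $\Delta=s-s'$. The conditional
law of $(s,s')$ has density
\[
  \prod_{a<b}e^{-J_{ab}\Delta_a\Delta_b/2}
\]
with respect to a measure that is invariant under each exchange
$s_t\leftrightarrow s_t'$. Let $w_{ab}=|J_{ab}\Delta_a\Delta_b|$. Given
$(y_N,s,s')$, open the bonds $\{a,b\}$ independently, with probabilities
$(1-e^{-w_{ab}})\mathbf 1\{J_{ab}\Delta_a\Delta_b<0\}$. In the joint density, a
closed bond has weight $e^{-w_{ab}/2}$, and an open bond has weight
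\[
  e^{w_{ab}/2}(1-e^{-w_{ab}})\mathbf 1\{J_{ab}\Delta_a\Delta_b<0\}.
\]
Let $\mathcal C$ be the union of the open clusters that meet $I$. Exchanging $s$
and $s'$ on $\mathcal C$ changes none of these weights, so it preserves the joint
law. If $\mathcal C\subset N$, the exchange maps $(s_I,s_{N^c})$ to
$(s_I',s_{N^c})$. The distance is thus at most $\PP(\mathcal C\not\subset N)$.

\emph{Bounding the cluster.}
By symmetry it is enough to consider an exit on the right. Put
$q=\lfloor\sqrt\ell\rfloor$ and $c_i=\max I+iq$ for $1\le i\le q$. Say that
$\{a,b\}$ crosses cut $i$ if $a\le c_i<b$. An exit requires every cut to be
crossed by an open bond.

Since $s$ and $s'$ both have law $\normal(0,K)$, we have
$\E w_{ab}\le Ce^{-c|a-b|}$. So an open bond of length greater than $q$ crosses
some cut with probability at most $Cqe^{-cq}$. Any other bond crosses at most one
cut. Given $\Delta$, the cuts therefore avoid all open bonds of length at most $q$
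independently. Cut $i$ does so with probability at least $e^{-W_i}$, where
$W_i=\sum_{a\le c_i<b}w_{ab}$.

The decay of $J$ gives $\sum_iW_i\le\sum_a\nu_a(s_a^2+s_a'^2)$, with deterministic
weights satisfying $0\le\nu_a\le C$ and $\sum_a\nu_a\le Cq$. By the Chernoff bound
for Gaussian quadratic forms, $\sum_iW_i\le C_1q$ outside an event of probability
$2e^{-q}$. In that case at least $q/2$ cuts have $W_i\le2C_1$, and all of them are
crossed by such bonds with probability at most $(1-e^{-2C_1})^{q/2}$. This proves
the first claim.

For the autoregression, $J$ is tridiagonal and $|J_{t,t+1}|\le2\rho$. An exit on
the right requires $\ell$ given consecutive bonds to be open. By the inequality of
arithmetic and geometric means, this has probability at most
\[
  (2\rho)^\ell\,\E\Big(\ell^{-1}\sum_t\Delta_t^2\Big)^\ell\le(C\rho)^\ell,
\]
where the sum runs over the $\ell+1$ endpoints of these bonds.
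\end{proof}

\begin{corollary}\label{cor:mix}
\textup{(a)} Let $F(s_I)$ and $F'(s_{N^c})$ be polynomials of degree at most two
with $L^2$ norms at most one. Then
\[
  \big\|\E[F\mid y]-\E[F\mid y_N]\big\|_{L^2}+\big\|\Cov(F,F'\mid y)\big\|_{L^2}
  \le C\ep_\ell^{1/8}.
\]
\textup{(b)} Let $s,s'$ be conditionally i.i.d.\ given $y$, and let $b-a>3\ell$.
The joint law of $(s_t,s_t')_{t\le a}$ and $(s_t,s'_t)_{t\ge b}$ is within total
variation distance $15\ep_\ell$ of the product of its marginals.
\end{corollary}

\begin{proof}
(a) Truncate $F$ at level $\ep_\ell^{-1/8}$ and use $\|F\|_{L^8}\le C$. The lemma
gives
\[
  \big\|\E[F\mid y,s_{N^c}]-\E[F\mid y_N]\big\|_{L^4}\le C\ep_\ell^{1/8}.
\]
The same bound holds with $\E[F\mid y]$ as the first term, by Jensen's inequality.
For the covariance, apply H\"older's inequality to
$\Cov(F,F'\mid y)=\E[(\E[F\mid y,s_{N^c}]-\E[F\mid y])F'\mid y]$.

(b) Apply the lemma to $[1,a]$ and to $[b,n]$. By convexity of the total variation
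distance, $\Law(s_{\le a},s_{\ge b}\mid y)$ is at expected distance at most
$2\ep_\ell$ from
\[
  \Law(s_{\le a}\mid y_{\le a+\ell})\otimes\Law(s_{\ge b}\mid y_{\ge b-\ell}).
\]
For two samples the distance is at most $4\ep_\ell$. The lemma for a constant
channel shows that $s_{\le a+\ell}$ and $s_{\ge b-\ell}$ are independent up to
distance $\ep_\ell$. The same is then true of their labels. So the joint law is
within $5\ep_\ell$ of some product measure, and hence within $15\ep_\ell$ of the
product of its marginals.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\subsection{Existence of the Limit}

Assume that the model is centered. Then $AM_nA=\Cov(s\mid y)$, so
Corollary~\ref{cor:mix}(a) gives $\E\|M_n\|_F^2\le Cn$. As $\E\tr M_n=n$, we have
\begin{equation}\label{eq:Mnorm}
  \E\|M_n\|_F^2=n(1+\Lambda_n),
\end{equation}
and $\Lambda_n$ is bounded.

Take $N=\lfloor n/(L+\ell)\rfloor$ intervals $I_i$ of length $L$, separated by
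gaps of length $\ell$. Define matrices $R_i$ by $R_iu=K_L^{-1/2}s_{I_i}$, and
stack them into $R$. The diagonal blocks of $RR^\top$ equal $I_L$, and
\[
  \|RR^\top-I\|\le\eta_\ell:=2f_{\min}^{-1}\sum_{h>\ell}|\rho_h| .
\]
For a function $\varphi$ from $\R^L$ to symmetric $L\times L$ matrices, put
$\varphi_i=\varphi(y_{I_i})$ and $H=\sum_iR_i^\top\varphi_iR_i$. Then
\begin{equation}\label{eq:H}
  u^\top Hu-\tr H=\sum_i\big((R_iu)^\top\varphi_i(R_iu)-\tr\varphi_i\big),\qquad
  \|H\|_F^2\le(1+\eta_\ell)^2\sum_i\|\varphi_i\|_F^2 .
\end{equation}
Each term of the first sum has mean $\E\tr(\varphi\,(M_L-I_L))$. Choosing
$\varphi=M_L-I_L$ gives $\E\tr(H(M_n-I_n))=NL\Lambda_L$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:super}
  \liminf_n\Lambda_n\ge\frac{1}{(1+\eta_\ell)^2}\cdot\frac{L}{L+\ell}\,\Lambda_L
  \qquad\text{for all }L,\ell .
\end{equation}
Letting $L\to\infty$ and then $\ell\to\infty$ shows that
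$\liminf\Lambda_n\ge\limsup\Lambda_L$.

\subsection{The Algorithm}

Given $\theta$, the restriction of $Z$ to $\theta^\perp$ is an $n\times(d-1)$
standard Gaussian matrix $W$, independent of $(u,y)$. The stationary process
$(s_t,y_t)$ is mixing, so averages over equally spaced windows obey the law of
large numbers.

\paragraph{The non-centered case.}
There are $t\le L$ and a bounded step function $b$ with
$\E[b(y_1,\dots,y_L)s_t]>0$. Split $[n]$ into blocks of length $L$. Let
$\mathbf b\in\R^n$ contain, at position $t$ of each block, the value of $b$ on
that block, and zeros elsewhere. Put $a=A\mathbf b/\|A\mathbf b\|$. With
probability $1-o(1)$,
\[
  a\cdot u=\mathbf b\cdot s/\|A\mathbf b\|\ge c\sqrt n .
\]
The vector $Z^\top a$ is $(a\cdot u)\theta$ plus a standard Gaussian vector in
$\theta^\perp$, so its direction achieves weak recovery. Its squared norm exceeds
$d+c^2n/2$ with probability $1-o(1)$ under $\PP$, and it is $d+o(n)$ under $\QQ$.

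\paragraph{The centered case.}
Since $\gamma<\Lambda$, we can fix $L$ and $\ell$ with
$\Lambda':=L\Lambda_L/(L+\ell)>(1+\eta_\ell)^2\gamma$. We can then fix $a$ with
\[
  \gamma/\Lambda'<a<\sqrt{\gamma/\Lambda'}\big/(1+\eta_\ell).
\]
Let $\varphi$ be $a$ times the conditional expectation of $M_L-I_L$ given a
quantization of the labels into finitely many intervals. Then $\varphi$ takes
finitely many values. Also $\varphi\succeq-aI$, so $H\succeq-a(1+\eta_\ell)I$,
where $a(1+\eta_\ell)<1$. As the quantization is refined,
$\varphi\to a(M_L-I_L)$ in $L^2$. For a fine enough quantization, \eqref{eq:H} and
the law of large numbers give an $\ep>0$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:margins}
\begin{gathered}
  -(1-\ep)I\preceq H\preceq\ep^{-1}I,\qquad \tr H^2\le(\gamma-\ep)n,\\
  u^\top Hu-\tr H\ge(\gamma+\ep)n,\qquad\|u\|^2\le2n .
\end{gathered}
\end{equation}
Put $T=H(I+H)^{-1}$ and $\lambda_n=\gamma+\tr H/n$. Let
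$\widehat M_\perp=W^\top TW/n$ be the restriction of \eqref{eq:spectral} to
$\theta^\perp$.

\begin{lemma}\label{lem:outlier}
Let $H$ and $u$ be deterministic sequences satisfying \eqref{eq:margins}. There is
$c=c(\ep,\gamma)>0$ such that, with probability $1-o(1)$,
\[
  \lambda_{\max}(\widehat M_\perp)\le\lambda_n-c,\qquad
  \lambda_{\max}(\widehat M)\ge\lambda_n-o(1).
\]
\end{lemma}

The lemma implies part (a). We have $\|\widehat M\|\le C$ with probability
$1-o(1)$, so a unit top eigenvector $v$ satisfies
\[
  \lambda_n-o(1)\le v^\top\widehat Mv\le\lambda_n-c+C|v\cdot\theta| .
\]
Under $\QQ$, the first bound of the lemma applies to $\widehat M$ itself.
Comparing $\lambda_{\max}(\widehat M)$ with $\lambda_n-c/2$ therefore achieves
strong detection.

\begin{proof}[Proof of Lemma~\ref{lem:outlier}]
By rotation invariance, assume $T=\operatorname{diag}(t_i)$, where
$-1/\ep\le t_i\le1/(1+\ep)$. Pass to a subsequence along which the empirical law
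of the $t_i$ converges to some $\mu$. Define
\[
  \psi(x):=\frac\gamma x+\int\frac{t}{1-tx}\,d\mu(t),\qquad\text{so that}\qquad
  x^2\psi'(x)=-\gamma+\int\Big(\frac{tx}{1-tx}\Big)^2d\mu(t).
\]
The last integral increases with $x$, and it is at most $\gamma-\ep$ at $x=1$.
Hence there is $x_0=x_0(\ep,\gamma)\in(1,1+\ep)$ with $x^2\psi'(x)\le-\ep/2$ on
$(0,x_0]$. Moreover $\lambda_n\to\lambda:=\psi(1)$.

\emph{The edge.}
Let $\xi\in\R^n$, $\zeta\in\R^{d-1}$ and $\xi_0\in\R$ be standard Gaussian and
independent of each other and of $W$. Apply the min--max comparison theorem of
\citet{gordon1985} to the processes $b^\top Wv+\xi_0$ and $b\cdot\xi+\zeta\cdot v$,
indexed by unit vectors $v$ and $b$. For every compact $S\subset\R^n$ and every
$x$, it gives
\begin{equation}\label{eq:gordon}
  \PP\Big(\min_{\|v\|=1}\dist(Wv,S)+\xi_0\ge x\Big)
  \ge\PP\big(\dist(\xi,S)-\|\zeta\|\ge x\big).
\end{equation}
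Take $S=\{z:\ z^\top Tz\ge(\psi(x_0)+2\eta)n,\ \|z\|\le n\}$. Maximizing over each
coordinate shows that, for all $z$,
\[
  z^\top Tz\le\frac{\|z-\xi\|^2}{x_0}+\sum_i\frac{t_i\xi_i^2}{1-t_ix_0}.
\]
Hence $\dist(\xi,S)^2\ge(\gamma+\eta)n$ with probability $1-o(1)$. By
\eqref{eq:gordon} with $x=n^{1/4}$, with probability $1-o(1)$ no unit vector $v$
has $Wv\in S$. Thus $\lambda_{\max}(\widehat M_\perp)\le\psi(x_0)+o(1)$ in
probability, which is the first claim.

\emph{The resolvent.}
By \citet{silverstein1995}, for nonreal $z$ the quantity
$n^{-1}\tr(z-\widehat M_\perp)^{-1}$ converges to a limit $x(z)$ that satisfies
$\psi(x(z))=z$. By the edge bound, $x(z)$ extends analytically to real
$z>\psi(x_0)$, and convergence in probability holds there too. For large real $z$,
$x(z)$ is small and positive, so it equals the inverse of $\psi$ on $(0,x_0)$. By
analyticity this identity holds for all $z>\psi(x_0)$. In particular,
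$Q:=(\lambda-\widehat M_\perp)^{-1}$ satisfies $\tr Q/n\to1$.

\emph{The outlier.}
The Schur complement of $\lambda-\widehat M_\perp$ in $\lambda-\widehat M$ is
\[
  \lambda-u^\top\Xi u/n,\qquad \Xi:=T+TWQW^\top T/n .
\]
Let $w_i$ be row $i$ of $W$, and let $Q_i$ be the resolvent with this row removed.
The two preceding steps also apply to $Q_i$, which is independent of $w_i$. So
$w_i^\top Q_iw_j/n-\mathbf 1\{i=j\}\to0$ in probability along any sequence of
indices. By the Sherman--Morrison formula,
\[
  w_i^\top Q=\frac{w_i^\top Q_i}{1-t_iw_i^\top Q_iw_i/n}.
\]
Since $H_{ii}=t_i/(1-t_i)$, it follows that $\Xi_{ij}-H_{ij}\to0$ in probability,
uniformly in $i$ and $j$.

Let
$\mathcal E=\{\lambda_{\max}(\widehat M_\perp)\le\lambda-c,\ \|W\|\le C\sqrt n\}$,
which has probability $1-o(1)$ for suitable constants. The entries of $\Xi$ are
bounded on $\mathcal E$. The event is invariant under changing the sign of $w_i$,
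which changes the sign of $\Xi_{ij}$ for $j\ne i$. Therefore
\[
  \E\Big[\mathbf 1_{\mathcal E}\Big(\sum_{i\ne j}u_iu_j\Xi_{ij}\Big)^2\Big]
  =2\sum_{i\ne j}u_i^2u_j^2\,\E[\mathbf 1_{\mathcal E}\Xi_{ij}^2]=o(n^2).
\]
Likewise $\sum_iu_i^2\,\E[\mathbf 1_{\mathcal E}|\Xi_{ii}-H_{ii}|]=o(n)$. Thus
$u^\top\Xi u/n=u^\top Hu/n+o(1)$ in probability. By \eqref{eq:margins} the Schur
complement is negative with probability $1-o(1)$, and then
$\lambda_{\max}(\widehat M)>\lambda$.
\end{proof}

\subsection{The Low-Degree Lower Bound}

Let $\gamma>\Lambda$, so that the model is centered, and fix
$\bar\Lambda\in(\Lambda,\gamma)$. Let $u,u'$ be conditionally i.i.d.\ given $y$.
Put $s'=Au'$ and $S:=u\cdot u'=s^\top Js'$.

\begin{lemma}\label{lem:overlap}
For large $n$ there is a random variable $\tilde S$ with
$\PP(|S-\tilde S|>1)\le\exp(-n^{0.04})$ and
\[
  \E e^{t\tilde S}\le\exp\big((1+\bar\Lambda)nt^2/2\big)
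  \qquad\text{for }|t|\le n^{-0.45}.
\]
\end{lemma}

\begin{proof}
Put $\ell=\lceil n^{1/12}\rceil$, $L=\lceil n^{1/5}\rceil$, and
$Y_a=s_a\sum_{|b-a|\le\ell}J_{ab}s'_b$. The $Y_a$ have mean zero because the model
is centered. They have bounded sub-exponential norms, and
$\|S-\sum_aY_a\|_{L^2}\le Cne^{-c\ell}$.

Split $[n]$ into intervals of alternating lengths $L$ and $6\ell$, the last one
possibly shorter. Let $U_i$ and $V_i$ be the sums of the $Y_a$ over the long and
the short intervals. By Corollary~\ref{cor:mix}(b), $U_i$ is independent of
$(U_1,\dots,U_{i-1})$ up to total variation distance $15\ep_\ell$. The coupling
lemma of \citet{berbee1979} then provides independent variables $U_i^*$, with the
same laws as the $U_i$, such that $\PP(U_i^*\ne U_i)\le15\ep_\ell$. Construct
$V_i^*$ in the same way. Put $U=\sum_iU_i^*$, $V=\sum_iV_i^*$ and $\tilde S=U+V$.
Since $\ep_\ell\le C\exp(-cn^{1/24})$, the first claim holds. The Cauchy--Schwarz
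inequality also gives $\|S-\tilde S\|_{L^2}=o(1)$.

We have $\E V^2\le Cn\ell^2/L=o(n)$. By \eqref{eq:Mnorm},
$\E S^2=\E\|M_n\|_F^2=n(1+\Lambda_n)$. Hence $\E U^2=n(1+\Lambda+o(1))$. Each
$U_i^*$ has mean zero and sub-exponential norm at most $CL$. For
$|t|=O(n^{-0.45})$ it follows that
\[
  \log\E e^{tU}\le\frac{t^2}2\E U^2+C\,\frac nL\,|tL|^3=(1+\Lambda+o(1))\frac{nt^2}2 .
\]
In the same way, $\log\E e^{tV}=o(nt^2)$. H\"older's inequality, with a fixed
exponent close to one on $e^{tU}$, completes the proof.
\end{proof}

Let $h_\alpha$ be the orthonormal multivariate Hermite polynomials, and define
\[
  \mathsf H_j:=\sum_{|\alpha|=j}h_\alpha(u)h_\alpha(u'),\qquad
  a_j:=\E\mathsf H_j=\sum_{|\alpha|=j}\E\big(\E[h_\alpha(u)\mid y]^2\big)\ge0 .
\]
By the Cauchy--Schwarz inequality,
$\Adv_D^2=\sum_{|\nu|\le D}\E(\E_\PP[h_\nu(Z)\mid y]^2)$. For a fixed unit vector
$\theta$, expand
$h_\alpha(Z\theta)=\sum_{|\nu|=|\alpha|}c_{\nu\alpha}(\theta)h_\nu(Z)$. Then
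\[
  \E[h_\nu(Z)\mid\theta,u,y]=\sum_\alpha c_{\nu\alpha}(\theta)h_\alpha(u),\qquad
  \sum_\nu c_{\nu\alpha}(\theta)c_{\nu\alpha'}(\theta')
  =\mathbf 1\{\alpha=\alpha'\}(\theta\cdot\theta')^{|\alpha|}.
\]
Recall that $\theta$ is independent of $(u,y)$. With $\theta,\theta'$ independent
and uniform, we obtain
\begin{equation}\label{eq:adv}
  \Adv_D^2=\sum_{j\le D}a_j\,\E(\theta\cdot\theta')^j
  \le1+\sqrt2\sum_{1\le j\le D/2}a_{2j}\Big(\frac{2j}{ed}\Big)^j .
\end{equation}
Here we used that the odd moments vanish, and that
$\E(\theta\cdot\theta')^{2j}\le(2j-1)!!/d^j\le\sqrt2\,(2j/(ed))^j$.

Fix $1\le j\le n^{0.01}/2$. Put $r=\sqrt{2j/(n\bar\Lambda)}\le Cn^{-0.495}$ and
$D'=\lceil n^{0.03}\rceil$. All estimates below are uniform in $j$. Mehler's
formula states that, for complex $|z|<1$,
\begin{equation}\label{eq:mehler}
  \sum_{i\ge0}z^i\mathsf H_i=(1-z^2)^{-n/2}
  \exp\Big(\frac{2zS-z^2(\|u\|^2+\|u'\|^2)}{2(1-z^2)}\Big).
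\end{equation}
Let $\mathcal G$ be the event that $|S-\tilde S|\le1$, that $|S|\le n^{0.52}$, and
that $\|u\|^2$ and $\|u'\|^2$ are both within $n^{3/4}$ of $n$.
Lemma~\ref{lem:overlap} and the Chernoff bound give
$\PP(\mathcal G^c)\le\exp(-cn^{0.04})$.

On $\mathcal G$, the modulus of \eqref{eq:mehler} on the circle $|z|=2r$ is at
most $\exp(Cn^{0.025})$. By Cauchy's estimate,
\[
  \sum_{i>D'}r^i|\mathsf H_i|\le2^{-D'}\exp(Cn^{0.025})=o(1).
\]
Also on $\mathcal G$, the value of \eqref{eq:mehler} at $z=r$ is
$\exp(r\tilde S-nr^2/2+o(1))$. For the complement, hypercontractivity gives
$\|\mathsf H_i\|_{L^2}\le\sum_{|\alpha|=i}\|h_\alpha\|_{L^4}^2\le(3n)^i$, and so
\[
  \sum_{i\le D'}\E[|\mathsf H_i|\mathbf 1_{\mathcal G^c}]
  \le(D'+1)(3n)^{D'}\PP(\mathcal G^c)^{1/2}=o(1).
\]
Since all $a_i$ are nonnegative, Lemma~\ref{lem:overlap} now gives, for large $n$,
\[
  a_{2j}r^{2j}\le\sum_{i\le D'}a_ir^i
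  \le(1+o(1))\,e^{-nr^2/2}\,\E e^{r\tilde S}+o(1)
  \le2e^{\bar\Lambda nr^2/2}=2e^j .
\]
Substituting in \eqref{eq:adv} yields
$\Adv_D^2\le1+3\sum_{j\ge1}(n\bar\Lambda/d)^j$. This is bounded because
$\bar\Lambda<\gamma$, which proves part (b).

\subsection{From Recovery to Detection}

Suppose that weak recovery is achievable at ratio $\gamma$. Then $\chan$ is
informative, and we take $g$ and $k$ from \eqref{eq:G}. Given data at a smaller
ratio, compute $\hat\theta$ from the initial $(1+o(1))d/\gamma$ samples. From the
remaining samples keep one in every $\lceil\log^2n\rceil$.

The kept rows of $AZ$ have correlations $O(e^{-c\log^2n})$ with each other and
with the initial rows. By the formula for the divergence between Gaussians, we may
replace them by independent $\normal(0,I_d)$ rows $z_t$ at a total variation cost
of $o(1)$. The average of $g(y_t)h_k(z_t\cdot\hat\theta)$ over the kept samples is
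then $G_k(\hat\theta\cdot\theta)^k+o(1)$ under $\PP$ and $o(1)$ under $\QQ$, in
probability. Thresholding its absolute value proves part (c).
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:ar}}\label{app:examples}

\paragraph{Part (a).}
Put $\xi=Js$ and $E=\E[\xi\xi^\top\mid y]-J$. Then $M_n-I_n=AEA$ and
$\|A-I\|=O(\rho)$, so $n\Lambda_n=(1+O(\rho))\sum_{a,b}\E E_{ab}^2$. The matrix
$J$ is tridiagonal, so $\xi_a$ depends only on $s_{a-1},s_a,s_{a+1}$.

For $|a-b|>3$ we have $E_{ab}=\Cov(\xi_a,\xi_b\mid y)$. Corollary~\ref{cor:mix}(a)
then gives $\|E_{ab}\|_{L^2}\le C(C\rho)^{(|a-b|-3)/8}$. The pairs with
$|a-b|>8k+3$ thus contribute $O(n\rho^{2k})$.

For each other pair, the same corollary lets us replace $y$ by $y_N$ with an $L^2$
error $O(\rho^k)$. Here $N$ is an interval whose length is bounded in terms of
$k$. Apart from $O(1)$ pairs near the ends of $[n]$, the points $a$ and $b$ are
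interior to $N$. Let $\phi_\rho$ be the density of $s_N$. The interior rows of its
precision matrix agree with those of $J$, so
$(\xi_a\xi_b-J_{ab})\phi_\rho=\partial_a\partial_b\phi_\rho$. Writing $\E_0$ for
the expectation at $\rho=0$, Bayes' rule gives
\begin{equation}\label{eq:ratio}
  \E\big(\E[\xi_a\xi_b-J_{ab}\mid y_N]^2\big)
  =\E_0\,\frac{\E_0[\partial_a\partial_b\phi_\rho/\phi_0\mid y_N]^2}
              {\E_0[\phi_\rho/\phi_0\mid y_N]} .
\end{equation}
The denominator tends to one in probability as $\rho\to0$. By Jensen's inequality
its reciprocal is at most $\E_0[\phi_0/\phi_\rho\mid y_N]$, so the reciprocal
tends to one in every $L^p$.

For each $p$, the function $\partial_a\partial_b\phi_\rho/\phi_0$ is smooth in
$\rho$ near zero as an element of $L^p(\phi_0)$. The Fourier transform shows that
its Taylor series is
\[
  \phi_0^{-1}\,\partial_a\partial_b
  \exp\Big(\sum_{i<j}\rho^{\,j-i}\partial_i\partial_j\Big)\phi_0 .
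\]
Each term corresponds to a multigraph on $N$, made of the edge $ab$ (a loop if
$a=b$) and some additional edges. The power of $\rho$ is the total length of the
additional edges. The term is a multiple of $\prod_th_{\deg t}(s_t)$, so its
conditional expectation vanishes unless every degree is zero or at least $k$.

If $a=b$, the loop gives degree $2<k$. Some other vertex must then have degree at
least $k$, and the term has order at least $k$. If $a\ne b$, then each of $a$ and
$b$ meets at least $k-1$ additional edges. The order is at least $k$ unless
$|a-b|=1$ and the additional edges are exactly $k-1$ copies of $ab$. That term is
$k\rho^{k-1}h_k(s_a)h_k(s_b)$. Therefore \eqref{eq:ratio} equals
$(k^2\lambda_k^4+o(1))\rho^{2k-2}$ when $|a-b|=1$, and it is $O(\rho^{2k})$
otherwise. There are $2n-2$ ordered adjacent pairs, which proves the claim.

\paragraph{Part (b).}
We may take $u$ to be the innovations, so that
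$u_t=(s_t-\rho s_{t-1})/\sqrt{1-\rho^2}$ for $t\ge2$. Split $\{2,\dots,n\}$ into
intervals of length $L=\lfloor1/(1-\rho)\rfloor$, discarding the remainder, and
fix one such interval $I$. Let $\mathcal E$ be the event that $s$ has constant
sign on $I$ and the preceding index. The sequence $s$ is a stationary
Ornstein--Uhlenbeck process sampled at spacing $\log(1/\rho)\le2(1-\rho)$. So
$\PP(\mathcal E)$ is at least the probability that this process has no zero in
$[0,2]$, which is a positive absolute constant.

Define $v_t=(y_t-\rho y_{t-1})/\sqrt{1-\rho^2}$ for $t\in I$. The vector $v$ is a
function of $y$, and $u_I=\pm v$ on $\mathcal E$. Hence the block $M_{II}$ of
$M_n$ satisfies
\[
  \E\|M_{II}\|_F\ge\E\,\frac{(v\cdot u_I)^2}{\|v\|^2}
  \ge\sum_{t\in I}\E[u_t^2\mathbf 1_{\mathcal E}]\ge cL .
\]
Summing the squares over the intervals and using \eqref{eq:Mnorm} gives
$1+\Lambda\ge c^2L$. \hfill$\blacksquare$

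\end{document}
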